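\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Pathwise Stability Tests for Affine SDEs]
{Classification of Monotone Pathwise Stability Tests for Globally Stable Linear Differential Equations with Adapted Stochastic Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the equation $dX=AX\,dt+\sigma\,dB$, where the eigenvalues of $A$ have negative real parts. For deterministic $\sigma$, a series built from the intensities $\theta_n=(\int_n^{n+1}\|\sigma\|_F^2\,ds)^{1/2}$ is known to decide whether $X$ tends to zero. We ask what the realised intensities reveal when $\sigma$ is an arbitrary adapted process. Read path by path, the series test fails in both directions, even when $\sigma$ is a smooth function of time and state. Among Borel conditions on $(\theta_n)$ which persist when the intensities are decreased, we characterise all those which force $X$ to tend to zero almost surely. They are the conditions which imply series tests whose summand functions are chosen one step ahead and have arbitrarily small entropy integrals. The weakest of them which is monotone in the decreasing rearrangement $\theta^*$ is $\sum\theta_n^*/(n\sqrt{\log n})<\infty$. The corresponding sharp condition on the decreasing rearrangement $\sigma^*$ of $\|\sigma\|_F$ is $\int_0^\infty\sigma^*(t)^2(1+t)^{-1}\,dt<\infty$.
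\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the long--run behaviour of a stable linear system under noise whose intensity may react to the past. Let $A$ be a real $d\times d$ matrix whose eigenvalues have negative real parts, so that every solution of $x'(t)=Ax(t)$ tends to zero. With $B$ an $r$--dimensional standard Brownian motion, consider
\begin{equation}\label{eq.sde}
dX(t)=AX(t)\,dt+\sigma(t)\,dB(t),\quad t\geq0;\quad X(0)=\xi\in\RR^d.
\end{equation}

The case of deterministic $\sigma$ is well understood. Chan and Williams~\cite{CW} and Chan~\cite{Chan} identified $\|\sigma(t)\|^2\log t\to0$ as the condition for convergence when the intensity is monotone. Appleby, Gleeson and Rodkina~\cite{AGR} dispensed with monotonicity for scalar equations. The full classification is due to Appleby, Cheng and Rodkina~\cite{ACR}. Put
\begin{equation}\label{def.theta}
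\theta_n=\left(\int_n^{n+1}\|\sigma(s)\|_F^2\,ds\right)^{1/2},\qquad
S_\theta(\epsilon)=\sum_{n=0}^\infty\exp\left(-\frac{\epsilon^2}{\theta_n^2}\right).
\end{equation}
For continuous deterministic $\sigma$, they prove that almost surely $X$ tends to zero if $S_\theta(\epsilon)$ is finite for every $\epsilon>0$, is bounded without tending to zero if it is finite for some $\epsilon$ only, and is unbounded if it is never finite. (Their summand is the normal tail $1-\Phi(\epsilon/\theta_n)$, which gives the same three cases.) Nonlinear equations are treated in~\cite{ACR2} and Volterra equations in~\cite{AL}, again with deterministic $\sigma$.

For random $\sigma$ we know only of sufficient conditions. The classical one is $\int_0^\infty\|\sigma(s)\|_F^2\,ds<\infty$, which serves as a pathwise hypothesis in Dereich and Kassing~\cite{DK}, for instance. The closest work to ours is that of Cox and van Winden~\cite{CvW}. They bound the $L^p$ norm of the supremum of a sequence of stochastic integrals with quadratic variations $\theta_n^2$ by a multiple of the $L^p$ norm of $\sup_n\theta_n\sqrt{p+\log(n+1)}$. This corresponds to the pathwise condition $\theta_n^2\log n\to0$, in which a weight is assigned to each time in advance. By contrast, $S_\theta$ takes no account of when the large intensities occur.

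Since $S_\theta$ can be evaluated along each path of a random $\sigma$, two questions arise. Does the classification of~\cite{ACR} hold path by path? If not, exactly which properties of the realised sequence $(\theta_n)$ guarantee convergence?

The answer to the first question is no. We construct a smooth coefficient $\Sigma(t,x)$, tending to zero uniformly in $x$, such that for $\sigma(t)=\Sigma(t,X(t))$ almost every path has $S_\theta(\epsilon)<\infty$ for all $\epsilon$ and is unbounded. For another smooth coefficient, $X$ tends to zero although $(\theta_n)$ is unbounded (Theorem~\ref{thm.state}). The first example works by selection. In each unit interval the noise starts very weakly, and it continues at a larger scale only if it has just produced an exceptionally large increment. Failed attempts barely register in $S_\theta$, while a successful one accumulates displacement from many scales.

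Our main result, Theorem~\ref{thm.main}, answers the second question for every Borel set $T$ of sequences which is closed under decreasing the terms. The event $\{\theta\in T\}$ guarantees convergence for all adapted $\sigma$ if and only if, for each $\epsilon>0$, there are non--decreasing functions $F_n$ with values in $[0,1]$, each chosen from knowledge of $\theta_0,\dots,\theta_{n-1}$, such that
\[
\int_0^\infty\sqrt{\log\frac1{F_n(u)}}\,du\leq\epsilon,
\qquad\text{and}\qquad
\sum_{n=0}^\infty F_n(\theta_n)<\infty\quad\text{whenever }\theta\in T.
\]
More generally, the infimum of such $\epsilon$ determines the worst possible value of $\limsup\|X(t)\|$, up to constants depending on $A$. When $T$ consists of the sequences lying below a fixed one, this infimum is the threshold of the series in \eqref{def.theta}.

We also find the best conditions which, like $S_\theta$, ignore the order of the intensities. With stars denoting decreasing rearrangements, they are
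\[
\sum_{n=2}^\infty\frac{\theta_n^*}{n\sqrt{\log n}}<\infty
\qquad\text{and}\qquad
\int_0^\infty\frac{\sigma^*(t)^2}{1+t}\,dt<\infty
\]
for averaged and pointwise intensities respectively (Theorems~\ref{thm.sum} and~\ref{thm.int}). For comparison, $S_\theta$ is everywhere finite exactly when $\theta_n^*\sqrt{\log n}\to0$.

Several ideas are borrowed. The integrals above have the form of Dudley's entropy integral~\cite{Dud} and of the majorising measure integrals for Gaussian processes~\cite{Tal}; entropy bounds for families of martingales appear in~\cite{RST}. Slicing a quadratic variation geometrically is standard from the law of the iterated logarithm. That adapted and independent integrands can behave differently in the space $c_0$ is known from Garling~\cite{Gar}. The converse part of Theorem~\ref{thm.main} uses Borel determinacy~\cite{Mar75}, and our way of turning a pure winning strategy into a random process adapts a device from Martin's work on Blackwell games~\cite{Mar98}. Related uses of games in probability can be found in~\cite{SV}.

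Sections~\ref{sec.main}--\ref{sec.state} state and discuss the results. Section~\ref{sec.key} contains three lemmata, and the theorems are proved in the remaining sections.

\section{Discussion and Statement of Main Results}\label{sec.main}

\subsection{Notation}
We fix a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions, on which $B$ is an $(\cF_t)$--Brownian motion. The stable matrix $A$ and the vector $\xi$ are also fixed throughout. The Euclidean norm and its operator norm are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The first basis vector of $\RR^d$ is $\mathbf e_1$, and $\Pi\in\RR^{d\times r}$ has $(1,1)$ entry one and all other entries zero. The standard normal distribution function and density are $\Phi$ and $\varphi$. We take $\inf\emptyset=\infty$ and $\exp(-\epsilon^2/0)=0$.

An $\RR^{d\times r}$--valued process $\sigma$ is \emph{admissible} if it is progressively measurable and every $\theta_n$ is a.s.\ finite. In that case $X$ denotes the solution of \eqref{eq.sde}, and $\theta=(\theta_n)_{n\geq0}$. We call $[n,n+1]$ the $n$--th \emph{window}. For a non--negative sequence $a=(a_n)_{n\geq0}$, and for a path of $\sigma$, put
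\begin{align*}
N_a(u)&=\#\{n:a_n>u\},& a_n^*&=\inf\{u\geq0:N_a(u)\leq n\},\\
\mu(u)&=\operatorname{Leb}\{t:\|\sigma(t)\|_F>u\},& \sigma^*(t)&=\inf\{u\geq0:\mu(u)\leq t\}.
\end{align*}

\subsection{Main results}
A \emph{test} is a non--empty Borel set $T$ of non--negative sequences (in the product topology) such that $a\in T$ and $0\leq b_n\leq a_n$ for all $n$ imply $b\in T$. It is \emph{valid} if, for every admissible $\sigma$,
\[
\lim_{t\to\infty}X(t)=0\quad\text{a.s. on }\{\theta\in T\}.
\]

A \emph{gauge} is a non--decreasing function $F:[0,\infty)\to[0,1]$ with $F(0)=0$. For $\epsilon>0$, let $\cG_\epsilon$ be the set of gauges for which
\[
J(F):=\int_0^\infty\sqrt{\log\frac1{F(u)}}\,du\leq\epsilon.
\]
Since the integrand is non--increasing,
\begin{equation}\label{eq.Flower}
F(u)\geq\exp(-\epsilon^2/u^2),\qquad u>0,\quad F\in\cG_\epsilon.
\end{equation}
An \emph{$\epsilon$--rule} is a sequence of jointly Borel functions $F_n(a_0,\dots,a_{n-1};u)$, $n\geq0$, each of which belongs to $\cG_\epsilon$ as a function of $u$. It \emph{covers} $T$ if
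\[
\sum_{n=0}^\infty F_n(a_0,\dots,a_{n-1};a_n)<\infty\qquad\text{for every }a\in T.
\]
Finally, define
\[
\gamma(T)=\inf\{\epsilon>0:\text{some $\epsilon$--rule covers }T\}\in[0,\infty].
\]
This definition involves neither probability nor the matrix $A$.

\begin{theorem}\label{thm.main}
There are constants $0<c_1\leq c_2<\infty$, depending only on $d$ and $A$, such that the following hold for every test $T$.
\begin{itemize}
\item[(A)] For every admissible $\sigma$,
\[
\limsup_{t\to\infty}\|X(t)\|\leq c_2\gamma(T)\quad\text{a.s. on }\{\theta\in T\}.
\]
\item[(B)] If $0<\epsilon<\gamma(T)$, there is an admissible $\sigma$ with continuous paths such that
\[
\theta\in T\quad\text{and}\quad\limsup_{t\to\infty}\|X(t)\|\geq c_1\epsilon,\quad\text{a.s.}
\]
\end{itemize}
In particular, $T$ is valid if and only if $\gamma(T)=0$.
\end{theorem}

Thus validity does not depend on $A$, $d$ or $r$. Notice also that a rule consults only the earlier intensities, although $\sigma$ may use the whole past. The known conditions come from rules which consult nothing at all.

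\begin{example}
Let $T=\{b:b_n\leq a_n\text{ for all }n\}$ for a fixed sequence $a$. The gauge equal to $\exp(-\epsilon^2/a_n^2)$ on $(0,a_n]$ and to $1$ on $(a_n,\infty)$ belongs to $\cG_\epsilon$. Together with \eqref{eq.Flower}, this gives
\[
\gamma(T)=\inf\{\epsilon>0:S_a(\epsilon)<\infty\}.
\]
The three cases of~\cite{ACR} therefore correspond to $\gamma(T)$ being zero, positive and finite, or infinite.

Likewise, the test $\{a:a_n^2\log n\to0\}$ is valid. It is covered by the gauges equal to $(n+2)^{-2}$ on $(0,\epsilon/\sqrt{2\log(n+2)}]$ and to $1$ thereafter.
\end{example}

In \eqref{def.theta}, the same function $F(u)=\exp(-\epsilon^2/u^2)$ is applied to every intensity. The integral $J(F)=\int_0^\infty\epsilon u^{-1}\,du$ diverges logarithmically at zero. The next section shows that this test is indeed invalid, and by how much.

\section{Explicit Conditions on $\sigma$ for Asymptotic Stability}

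We now consider conditions which do not depend on the order of the intensities. Define
\[
D(a)=\int_0^\infty\sqrt{\log(1+N_a(u))}\,du
=\sum_{n=0}^\infty a_n^*\left(\sqrt{\log(n+2)}-\sqrt{\log(n+1)}\right).
\]
The two expressions agree because $a_n^*>u$ exactly when $N_a(u)>n$. Hence $D(a)$ is finite if and only if $\sum_{n\geq2}a_n^*/(n\sqrt{\log n})$ is.

\begin{theorem}\label{thm.sum}
\leavevmode
\begin{itemize}
\item[(A)] For every admissible $\sigma$, we have $X(t)\to0$ a.s.\ on the event
\[
\left\{\sum_{n=2}^\infty\frac{\theta_n^*}{n\sqrt{\log n}}<\infty\right\}.
\]
\item[(B)] Let $a$ be a positive non--increasing sequence with $\sum_{n\geq2}a_n/(n\sqrt{\log n})=\infty$. Then there is an admissible $\sigma$ with continuous paths such that, a.s., $\theta_n^*\leq a_n$ for all $n$ and $\limsup_{t\to\infty}\|X(t)\|=\infty$.
\end{itemize}
\end{theorem}

Suppose that a valid test contains $b$ whenever it contains some $a$ with $b^*\leq a^*$. Applying part (B) to $\min(a^*,1)$, we see that it contains no $a$ with $D(a)=\infty$. So $\{D<\infty\}$ is the largest valid test of this kind. Part (B) with $a_n=1/\sqrt{\log(n+2)}$ also shows that $\theta_n$ cannot be replaced by $\theta_n^*$ in the inequality of~\cite{CvW}, as it can for deterministic integrands.

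If the values of $\|\sigma(t)\|_F$ are known before averaging, a different condition is sharp.

\begin{theorem}\label{thm.int}
\leavevmode
\begin{itemize}
\item[(A)] For every admissible $\sigma$, we have $X(t)\to0$ a.s.\ on the event
\[
\left\{\int_0^\infty\frac{\sigma^*(t)^2}{1+t}\,dt<\infty\right\}.
\]
\item[(B)] Let $f:[0,\infty)\to(0,\infty)$ be non--increasing, with $\int_0^\infty f(t)^2(1+t)^{-1}\,dt=\infty$. Then there is an admissible $\sigma$ with continuous paths such that, a.s., $\sigma^*(t)\leq f(t)$ for all $t$ and $\limsup_{t\to\infty}\|X(t)\|=\infty$.
\end{itemize}
\end{theorem}

The classical square integrability condition is the one in part (A) with the factor $1/(1+t)$ omitted.

\begin{example}\label{ex.loglog}
Let $f_\beta(t)=(\log t)^{-1/2}(\log\log t)^{-\beta}$ for large $t$, where $\beta>0$. If $\theta_n^*\leq f_\beta(n)$ for large $n$, then $S_\theta(\epsilon)<\infty$ for every $\epsilon>0$. For deterministic $\sigma$, every $\beta>0$ therefore gives convergence. For adapted $\sigma$, this bound guarantees convergence if and only if $\beta>1$. For bounded adapted $\sigma$, the bound $\sigma^*(t)\leq f_\beta(t)$ for large $t$ does so if and only if $\beta>1/2$.
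\end{example}

\section{State--dependent Equations}\label{sec.state}

These effects do not require the coefficient to remember the past. Call $\Sigma:[0,\infty)\times\RR^d\to\RR^{d\times r}$ a \emph{smooth coefficient} if it is $C^\infty$ and, on each bounded time interval, is bounded and uniformly Lipschitz in $x$. Then
\[
dX(t)=AX(t)\,dt+\Sigma(t,X(t))\,dB(t),\qquad X(0)=\xi,
\]
has a unique strong solution, which solves \eqref{eq.sde} with $\sigma(t)=\Sigma(t,X(t))$.

\begin{theorem}\label{thm.state}
\leavevmode
\begin{itemize}
\item[(A)] Let $a$ be as in Theorem~\ref{thm.sum}(B), with $a_n\geq1/\log n$ for all large $n$. There is a smooth coefficient with $\sup_x\|\Sigma(t,x)\|_F\to0$ as $t\to\infty$ such that, a.s., $\theta_n^*\leq a_n$ for all large $n$ and $\limsup_{t\to\infty}\|X(t)\|=\infty$.
\item[(B)] Let $f$ be as in Theorem~\ref{thm.int}(B), with $f(t)\geq1/\log t$ for all large $t$. There is a smooth coefficient with $\sup_x\|\Sigma(t,x)\|_F\to0$ as $t\to\infty$ such that, a.s., $\sigma^*(t)\leq f(t)$ for all large $t$ and $\limsup_{t\to\infty}\|X(t)\|=\infty$.
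\item[(C)] There is a smooth coefficient such that, a.s., $\lim_{t\to\infty}X(t)=0$ and $\limsup_{n\to\infty}\theta_n=\infty$.
\end{itemize}
\end{theorem}

By part (A) and Example~\ref{ex.loglog} with $\beta=1$, the series $S_\theta$ can be everywhere finite while $X$ is unbounded. By part (C), it can be everywhere infinite while $X$ tends to zero. Both can happen when $d=r=1$. We do not claim that the Lipschitz constants of these coefficients stay bounded as $t\to\infty$.

\section{Three Key Lemmata}\label{sec.key}

We use two standard facts. The first is the exponential inequality for a continuous local martingale $L$ (see~\cite[Chapter IV]{RY}). If $\tau\leq\tau'$ are bounded stopping times with $\langle L\rangle(\tau')-\langle L\rangle(\tau)\leq w^2$ for a constant $w>0$, and $x\geq0$ is $\cF_\tau$--measurable, then
\begin{equation}\label{eq.exp}
\PP\Big[\sup_{\tau\leq t\leq\tau'}|L(t)-L(\tau)|>w\sqrt{2x}\,\Big|\,\cF_\tau\Big]\leq2e^{-x}.
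\end{equation}
The second is the conditional Borel--Cantelli lemma (see~\cite{Fre}). If $Y_n$ is $\cF_{n+1}$--measurable and $0\leq Y_n\leq1$, then
\begin{equation}\label{eq.levy}
\Big\{\sum_nY_n<\infty\Big\}=\Big\{\sum_n\EE[Y_n|\cF_n]<\infty\Big\}\quad\text{a.s.}
\end{equation}

\subsection{Reduction to the noise}
For a continuous process $L$, write
\[
\osc_nL=\sup_{n\leq t\leq n+1}\|L(t)-L(n)\|.
\]
Let $M(t)=\int_0^t\sigma(s)\,dB(s)$ and $\Delta_n=\osc_nM$. The following is a variant of the comparison argument in~\cite{ACR}.

\begin{lemma}\label{lem.reduce}
There is $C_A\geq1$, depending only on $A$, such that a.s.
\[
C_A^{-1}\limsup_{n\to\infty}\Delta_n\leq\limsup_{t\to\infty}\|X(t)\|\leq C_A\limsup_{n\to\infty}\Delta_n.
\]
\end{lemma}

\begin{proof}
Since $M(t)-M(n)=X(t)-X(n)-\int_n^tAX(s)\,ds$, we have $\Delta_n\leq(2+\|A\|)\sup_{[n,n+1]}\|X\|$. This gives the first inequality.

For $t\in[n,n+1]$, variation of constants gives
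\[
X(t)-e^{A(t-n)}X(n)=M(t)-M(n)+\int_n^te^{A(t-s)}A\,(M(s)-M(n))\,ds,
\]
and the right side has norm at most $e^{\|A\|}\Delta_n$. Iterating this identity and using the exponential decay of $e^{At}$, we find $K,\lambda>0$, depending only on $A$, with
\[
\|X(t)\|\leq Ke^{-\lambda n}\|\xi\|+K\sum_{k=0}^ne^{-\lambda(n-k)}\Delta_k,\qquad t\in[n,n+1].
\]
The second inequality follows.
\end{proof}

\subsection{An upper estimate for one window}

\begin{lemma}\label{lem.gauge}
Let $\sigma$ be admissible. Let $F(\omega;u)$ be $\cF_n\otimes\mathcal B([0,\infty))$--measurable, with $F(\omega;\cdot)\in\cG_\epsilon$ for every $\omega$. Then
\[
\PP[\Delta_n>9\sqrt d\,\epsilon\,|\,\cF_n]\leq6d\,\EE[F(\theta_n)|\cF_n].
\]
\end{lemma}

\begin{proof}
Put $q=\EE[F(\theta_n)|\cF_n]$, and let $L$ be a coordinate of $M-M(n)$ on $[n,n+1]$, so that $\langle L\rangle(n+1)\leq\theta_n^2$. It suffices to prove $\PP[\sup|L|>9\epsilon\,|\,\cF_n]\leq6q$.

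For $j\geq0$ let $w_j=2^{-j}\epsilon$, and define
\[
\tau_j=\inf\{t\geq n:\langle L\rangle(t)>w_j^2\}\wedge(n+1),\qquad
O_j=\sup_{\tau_{j+1}\leq t\leq\tau_j}|L(t)-L(\tau_{j+1})|.
\]
The times $\tau_j$ decrease to a time at which $\langle L\rangle$ vanishes, and $L$ is a.s.\ zero up to that time. On $\{\theta_n\leq\epsilon\}$ we have $\tau_0=n+1$, and hence $\sup|L|\leq\sum_jO_j$.

By \eqref{eq.Flower}, $F(w_j)>0$ and $F(\epsilon)\geq1/e$. Markov's inequality gives
\[
\PP[\theta_n>w_j|\cF_n]\leq q/F(w_j),\qquad\text{and so}\qquad\PP[\theta_n>\epsilon|\cF_n]\leq eq.
\]
Let $x_j=j+\log(1/F(w_{j+1}))$. The variable $O_j$ vanishes outside $\{\tau_{j+1}<n+1\}$. This event belongs to $\cF_{\tau_{j+1}}$ and is contained in $\{\theta_n>w_{j+1}\}$. Therefore, by \eqref{eq.exp},
\[
\PP\big[O_j>w_j\sqrt{2x_j}\,\big|\,\cF_n\big]\leq2e^{-x_j}\frac{q}{F(w_{j+1})}=2e^{-j}q.
\]
Moreover, as $w_j=4(w_{j+1}-w_{j+2})$,
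\[
\sum_{j\geq0}w_j\sqrt{2x_j}\leq\sqrt2\Big(\epsilon\sum_{j\geq0}2^{-j}\sqrt j+4J(F)\Big)\leq6\sqrt2\,\epsilon<9\epsilon.
\]
The exceptional events have total conditional probability at most $(e+2e/(e-1))q\leq6q$.
\end{proof}

\subsection{A selection procedure for one window}
A \emph{design} consists of integers $0\leq l\leq m$ and numbers $\rho_k\geq0$, $h_k>0$ for $l\leq k\leq m$, with $\sum_kh_k\leq1$. Its \emph{gain} is
\[
\Gamma=\sum_{k=l}^m2^k\rho_k.
\]
Put $s_m=0$ and $s_{k-1}=s_k+h_k$, and call $[s_k,s_{k-1}]$ \emph{phase $k$}. Thus the phases occur in the order $m,m-1,\dots,l$. Fix $C^\infty$ functions $\psi_k$, supported in the interior of phase $k$, with
\[
\int\psi_k(t)^2\,dt=1,\qquad0\leq\psi_k\leq2/\sqrt{h_k}.
\]

Given a window $[n,n+1]$, let $W(t)=B_1(n+t)-B_1(n)$. The variables $\zeta_k=\int\psi_k\,dW$ are independent, standard normal and independent of $\cF_n$. Define
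\[
E_k=\{\zeta_j>2^j\text{ for }k<j\leq m\},\qquad G=\{\zeta_j>2^j\text{ for }l\leq j\leq m\}.
\]
To \emph{run a trial} of the design in this window is to set
\[
\sigma(n+t)=\sum_{k=l}^m\rho_k\psi_k(t)\one_{E_k}\,\Pi,\qquad0\leq t\leq1.
\]
This process is adapted and continuous, and it vanishes at both ends of the window. We say that the trial \emph{enters} phase $k$ on $E_k$, and \emph{succeeds} on $G$.

\begin{lemma}\label{lem.trial}
If the trial succeeds, then $\Delta_n\geq\Gamma$. If the last phase it enters is $k$, then $\theta_n\leq\sum_{j=k}^m\rho_j$. Furthermore,
\[
\PP[E_k]\leq\exp(4\cdot4^k)\,\PP[G],\qquad l\leq k\leq m.
\]
\end{lemma}

\begin{proof}
On $G$ we have $M(n+1)-M(n)=\sum_k\rho_k\zeta_k\mathbf e_1$, which gives the first claim. In the second, $\theta_n^2=\sum_{j\geq k}\rho_j^2$. For $x\geq1$ we have $1-\Phi(x)\geq\varphi(x+1)\geq\varphi(2x)\geq e^{-3x^2}$. Hence
\[
\frac{\PP[G]}{\PP[E_k]}=\prod_{j=l}^k(1-\Phi(2^j))\geq\exp\Big(-3\sum_{j=0}^k4^j\Big)\geq\exp(-4\cdot4^k).\qedhere
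\]
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}

\subsection{Proof of part (A)}
Suppose that an $\epsilon$--rule covers $T$, and put
\[
Y_n=F_n(\theta_0,\dots,\theta_{n-1};\theta_n).
\]
On $\{\theta\in T\}$ we have $\sum_nY_n<\infty$. By \eqref{eq.levy} and Lemma~\ref{lem.gauge}, $\sum_n\PP[\Delta_n>9\sqrt d\,\epsilon|\cF_n]$ is a.s.\ finite on this event. A second use of \eqref{eq.levy} gives $\limsup\Delta_n\leq9\sqrt d\,\epsilon$ a.s.\ there. Now let $\epsilon\downarrow\gamma(T)$ along a sequence and apply Lemma~\ref{lem.reduce}. We may take $c_2=9\sqrt d\,C_A$.

\subsection{An auxiliary game}
Let $0<\epsilon<\gamma(T)$ and $\eta=\epsilon/2$, and put $\mathbb D=\{0\}\cup\{2^j:j\in\mathbb Z\}$. In round $n=0,1,\dots$ of a game of perfect information, Player I chooses $F_n\in\cG_\eta$ and then Player II chooses $x_n\in\mathbb D$. Player II wins if
\begin{equation}\label{eq.win}
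(x_n)_{n\geq0}\in T\qquad\text{and}\qquad\sum_{n=0}^\infty F_n(x_n)=\infty.
\end{equation}
Martin's theorem (\cite{Mar75}, \cite[Theorem 20.5]{Kec}) applies to games of this form with arbitrary sets of moves. It states that one player has a winning strategy, provided that the winning set is Borel for the product of the discrete topologies. That is so here, since $T$ is Borel and the second condition in \eqref{eq.win} defines a $G_\delta$ set.

Suppose that Player I has a winning strategy, prescribing the gauge $F_n(x_0,\dots,x_{n-1};\cdot)$ in round $n$. For $u\geq0$ let $\hat u$ be the largest element of $\mathbb D$ not exceeding $u$, so that $u/2\leq\hat u\leq u$. Define
\[
\tilde F_n(a_0,\dots,a_{n-1};u)=F_n(\hat a_0,\dots,\hat a_{n-1};u/2).
\]
These functions are jointly Borel because $\mathbb D$ is countable, and they form an $\epsilon$--rule. If $a\in T$, then $\hat a\in T$, and so
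\[
\sum_n\tilde F_n(a_0,\dots,a_{n-1};a_n)\leq\sum_nF_n(\hat a_0,\dots,\hat a_{n-1};\hat a_n)<\infty.
\]
This contradicts $\epsilon<\gamma(T)$. Hence Player II has a winning strategy, which we now fix.

\subsection{Extracting a design from the strategy}
By a \emph{position} we mean a finite sequence of moves of Player I, each answered according to this strategy. Fix a position, and let $R(F)$ be the reply to the next move $F\in\cG_\eta$. For $k\geq0$ put
\[
\beta_k=\exp(-5(4^k-1)),\qquad u_k=\sup\{R(F):F\in\cG_\eta,\ F(R(F))\leq\beta_k\},
\]
where $\sup\emptyset=0$. The sequence $(u_k)$ is non--increasing, with values in $[0,\infty]$. There are two cases.

\emph{Case 1: $\sum_k2^ku_k\leq\eta/5$.} Then the $u_k$ are finite and tend to zero. Define a gauge $F^\circ$ by $F^\circ(0)=0$ and $F^\circ(u)=\beta_k$ for $u_k<u\leq u_{k-1}$, where $u_{-1}=\infty$. Since $\beta_0=1$,
\[
J(F^\circ)\leq\sum_{k\geq1}\sqrt5\,2^ku_{k-1}\leq\eta,
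\]
so $F^\circ$ is a legal move. If $R(F^\circ)$ were positive, we would have $R(F^\circ)>u_k$ and $F^\circ(R(F^\circ))=\beta_k$ for some $k$, contrary to the definition of $u_k$. Thus $R(F^\circ)=0$.

\emph{Case 2: $\sum_k2^ku_k>\eta/5$.} We can then choose $m$ and moves $F^{(0)},\dots,F^{(m)}$ whose replies $v_k=R(F^{(k)})$ satisfy
\begin{equation}\label{eq.replies}
F^{(k)}(v_k)\leq\beta_k,\qquad\sum_{k=0}^m2^kv_k>\eta/5.
\end{equation}
Replace each $F^{(k)}$ by a move with the largest reply among $F^{(k)},\dots,F^{(m)}$. This preserves \eqref{eq.replies} and ensures $v_0\geq\dots\geq v_m$. With $v_{m+1}=0$, attach to the position the design
\[
l=0,\qquad\rho_k=v_k-v_{k+1},\qquad h_k=1/(m+1).
\]
Since $\sum_k2^kv_k=\sum_k(2^{k+1}-1)\rho_k$, its gain exceeds $\eta/10$.

\subsection{Proof of part (B)}
We construct $\sigma$ and a random play of the game together. At time $n$ the position will be $\cF_n$--measurable with finitely many possible values, so no question of measurability arises.

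If the position at time $n$ falls under Case 1, set $\sigma=0$ on the $n$--th window, let Player I play $F_n=F^\circ$, and put $G_n=\emptyset$. Then $\theta_n=x_n=0$ and $F_n(x_n)=0$.

If it falls under Case 2, run a trial of the attached design, and let $G_n$ be the event of success. At time $n+1$, if the last phase entered was $k$, record $F_n=F^{(k)}$ as the move of Player I. The reply is $x_n=v_k$, and $\theta_n\leq x_n$ by Lemma~\ref{lem.trial}. The same lemma and \eqref{eq.replies} give
\begin{equation}\label{eq.cost}
\EE[F_n(x_n)|\cF_n]\leq\sum_{k\geq0}\beta_k\exp(4\cdot4^k)\,\PP[G_n|\cF_n]\leq e^5\,\PP[G_n|\cF_n].
\end{equation}
This inequality holds trivially in Case 1.

Every play so produced follows the winning strategy of Player II, and therefore satisfies \eqref{eq.win}. The first condition there gives $\theta\in T$, because $\theta_n\leq x_n$. The second, with \eqref{eq.levy} and \eqref{eq.cost}, gives $\sum_n\PP[G_n|\cF_n]=\infty$ a.s. By \eqref{eq.levy} again, infinitely many $G_n$ occur a.s., and so $\limsup\Delta_n\geq\eta/10=\epsilon/20$. Lemma~\ref{lem.reduce} completes the proof, with $c_1=1/(20C_A)$.\qed

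\section{Proofs of Theorems~\ref{thm.sum} and~\ref{thm.int}}

\subsection{Proof of part (A) of Theorem~\ref{thm.sum}}
The set $T=\{D<\infty\}$ is a test, so by Theorem~\ref{thm.main} it suffices to cover it by an $\epsilon$--rule for each $\epsilon>0$. Given $a_0,\dots,a_{n-1}$, define the gauge
\[
H_n(u)=\frac{\min(u,1)}{(1+\#\{k<n:a_k>u/2\})^2}.
\]
Let $b_n$ be the largest number of the form $2^{-j}$, $j\geq0$, with $\int_0^{b_n}\sqrt{\log(1/H_n(u))}\,du\leq\epsilon$. Setting $F_n=H_n$ on $[0,b_n]$ and $F_n=1$ on $(b_n,\infty)$ defines an $\epsilon$--rule.

Let $a\in T$. For $0<u\leq1$ and every $n$,
\[
\sqrt{\log(1/H_n(u))}\leq\sqrt{\log(1/u)}+\sqrt{2\log(1+N_a(u/2))}.
\]
The right side is integrable, so $\inf_nb_n>0$. Also $a_n\to0$, since $N_a(u)$ is finite for $u>0$. Therefore $F_n(a_n)=H_n(a_n)$ for large $n$. If $n$ is the $i$--th index for which $2^{-j-1}<a_n\leq2^{-j}$, then $H_n(a_n)\leq2^{-j}i^{-2}$. Summing over $i\geq1$ and $j\geq0$ shows that $\sum_nF_n(a_n)<\infty$.\qed

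\subsection{Proof of part (A) of Theorem~\ref{thm.int}}
We need a uniform estimate on Brownian increments.

\begin{lemma}\label{lem.modulus}
Let $W_1,W_2,\dots$ be standard Brownian motions, not necessarily independent. There is an a.s.\ finite random variable $K$ such that
\[
|W_j(t)-W_j(s)|\leq8\sqrt{(t-s)\log(1+s)}+K\sqrt j
\]
for all $j\geq1$ and $0\leq s\leq t\leq s+1$.
\end{lemma}

\begin{proof}
For integers $i,k\geq0$ and $j\geq1$, put $x_{ijk}=2\log(1+i)+j+k$ and
\[
O_{ijk}=\sup_{0\leq v\leq2^{1-k}}|W_j(i2^{-k}+v)-W_j(i2^{-k})|.
\]
By \eqref{eq.exp}, $O_{ijk}$ exceeds $2\sqrt{2^{-k}x_{ijk}}$ with probability at most $2e^{-x_{ijk}}$. These probabilities are summable, so $O_{ijk}\leq2\sqrt{2^{-k}x_{ijk}}+K_0$ for all indices, with $K_0$ a.s.\ finite.

Given $s<t\leq s+1$, choose $k$ with $2^{-k-1}<t-s\leq2^{-k}$, and let $i=\lfloor2^ks\rfloor$. Then $x_{ijk}\leq2\log(1+s)+j+3k$, and
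\[
|W_j(t)-W_j(s)|\leq2O_{ijk}\leq8\sqrt{(t-s)\log(1+s)}+4\sqrt j+4\sqrt{3k2^{-k}}+2K_0.
\]
The last two terms are bounded uniformly in $k$, and the claim follows.
\end{proof}

Let $\Omega_0$ be the event in the theorem, and put $\mu_j=\mu(2^{-j-1})$. By Fubini's theorem,
\[
\int_0^\infty\frac{\sigma^*(t)^2}{1+t}\,dt=\int_0^\infty2u\log(1+\mu(u))\,du.
\]
Hence $\sum_{j\geq0}4^{-j}\log(1+\mu_j)<\infty$ on $\Omega_0$.

Define $Q_0=\{t:\|\sigma(t)\|_F>1/2\}$ and $Q_j=\{t:2^{-j-1}<\|\sigma(t)\|_F\leq2^{-j}\}$ for $j\geq1$. Let $L$ be a coordinate of $M$, and $L_j$ the same coordinate of $\int\one_{Q_j}\sigma\,dB$. The series $\sum_jL_j$ converges to $L$ locally uniformly in probability. Therefore, a.s.,
\begin{equation}\label{eq.layers}
\osc_nL\leq\sum_{j\geq0}\osc_nL_j\qquad\text{for all }n.
\end{equation}
On $\Omega_0$ each $L_j$ has finite total quadratic variation, because
\[
\langle L_0\rangle(\infty)\leq\int_0^{\mu_0}\sigma^*(t)^2\,dt,\qquad\langle L_j\rangle(\infty)\leq4^{-j}\mu_j\quad(j\geq1).
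\]
Thus, a.s.\ on $\Omega_0$, each $L_j$ converges, and each term of the sum in \eqref{eq.layers} tends to zero as $n\to\infty$.

It remains to control the tail of that sum uniformly in $n$. By the time change theorem~\cite[Theorem V.1.7]{RY}, on an enlarged space we may write $2^jL_j=W_j(4^j\langle L_j\rangle)$ for standard Brownian motions $W_j$, $j\geq1$. The clock $4^j\langle L_j\rangle$ never exceeds $\mu_j$. During the $n$--th window it advances by at most $v_{jn}=\operatorname{Leb}(Q_j\cap[n,n+1])$, and $\sum_jv_{jn}\leq1$. Lemma~\ref{lem.modulus} and the Cauchy--Schwarz inequality give, for $j_0\geq1$,
\begin{align*}
\sum_{j\geq j_0}\osc_nL_j&\leq\sum_{j\geq j_0}2^{-j}\Big(8\sqrt{v_{jn}\log(1+\mu_j)}+K\sqrt j\Big)\\
&\leq8\Big(\sum_{j\geq j_0}4^{-j}\log(1+\mu_j)\Big)^{1/2}+K\sum_{j\geq j_0}2^{-j}\sqrt j.
\end{align*}
This bound does not involve $n$, and on $\Omega_0$ it tends to zero as $j_0\to\infty$. Hence $\Delta_n\to0$ a.s.\ on $\Omega_0$, and Lemma~\ref{lem.reduce} applies.\qed

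\subsection{Proof of part (B) of both theorems}\label{sec.stages}
We refer to the setting of Theorem~\ref{thm.sum} as case (i), and to that of Theorem~\ref{thm.int} as case (ii). The constants are chosen generously so that the argument can be reused in Section~\ref{sec.proofstate}.

\emph{Step 1: the designs.} Let $c=e^{-\|A\|}$, $n_0=0$ and $n_k=\lceil\exp(35\cdot4^k)\rceil$ for $k\geq1$. For $k\geq1$ put
\[
\bar\alpha_k=\begin{cases}\min(a_{n_k},2^{-k})&\text{in case (i)},\\ \min(f(n_k),2^{-k})&\text{in case (ii)},\end{cases}
\qquad\alpha_k=\tfrac12(1+2^{-k})\bar\alpha_k.
\]
Then $\alpha_k$ decreases strictly to zero, and $\bar\alpha_k/2\leq\alpha_k\leq\bar\alpha_k$. We shall divide the positive integers into consecutive finite blocks $I_1,I_2,\dots$, and define one design on each block. Note that $k\geq i$ for $k\in I_i$.

In case (i), $\sum_{n_k\leq n<n_{k+1}}1/(n\sqrt{\log n})=O(2^k)$, so the hypothesis gives $\sum_k2^ka_{n_k}=\infty$. Truncating the terms at $1$ preserves divergence, so $\sum_k2^k\alpha_k=\infty$. Put
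\[
\rho_k=c(\alpha_k-\alpha_{k+1}),\qquad h_k=2^{-k}.
\]
Interchanging summations gives $\sum_k2^k\alpha_k\leq2c^{-1}\sum_k2^k\rho_k$. We can therefore choose the blocks so that the gain $\Gamma_i$ of the $i$--th design is at least $i$.

In case (ii), $\int_{n_k}^{n_{k+1}}(1+t)^{-1}\,dt=O(4^k)$, and in the same way $\sum_k4^k\alpha_k^2=\infty$. The terms are at most $1$, so we can choose the blocks with $R_i:=(\sum_{k\in I_i}4^k\alpha_k^2)^{1/2}\in[i,2i]$. For $k\in I_i$ put
\[
h_k=4^k\alpha_k^2/R_i^2,\qquad\rho_k=\tfrac12c\,\alpha_k\sqrt{h_k}.
\]
The gain is $\Gamma_i=cR_i/2$.

In both cases we have
\begin{equation}\label{eq.designs}
\Gamma_i\to\infty,\qquad\rho_k\leq2^{-k},\qquad\sup_t\rho_k\psi_k(t)\to0\quad\text{as }k\to\infty.
\end{equation}

\emph{Step 2: the stages.} By Lemma~\ref{lem.trial}, a trial of the $i$--th design satisfies
\begin{equation}\label{eq.ratio}
\PP[E_k]\leq\exp(33\cdot4^k)\,\PP[G],\qquad k\in I_i.
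\end{equation}
Stage $i$ consists of $\nu_i=\lceil i/\PP[G]\rceil$ such trials, run in successive windows, and the stages follow one another. For $k\in I_i$, let $U_k$ be the number of trials which enter phase $k$. Then $\EE[U_k]\leq2k\exp(33\cdot4^k)$. Call stage $i$ \emph{good} if at least one of its trials succeeds and
\begin{equation}\label{eq.cap}
U_k\leq\exp(34\cdot4^k)
\end{equation}
for all $k\in I_i$. By independence and Markov's inequality,
\begin{equation}\label{eq.bad}
\PP[\text{stage $i$ is not good}]\leq e^{-i}+\sum_{k\in I_i}2k\exp(-4^k).
\end{equation}
This is summable in $i$, so a.s.\ all but finitely many stages are good.

Now modify $\sigma$ by abandoning a trial whenever entering its next phase would violate \eqref{eq.cap}. The new process is adapted and continuous, it is unchanged in every good stage, and it obeys \eqref{eq.cap} for all $k$. Since $\Gamma_i\to\infty$, Lemmas~\ref{lem.trial} and~\ref{lem.reduce} show that $X$ is a.s.\ unbounded.

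\emph{Step 3: the rearrangements.} In this step we use only \eqref{eq.cap}, the inclusions $E_{k-1}\subseteq E_k$, and the fact that in each trial
\begin{equation}\label{eq.sigbound}
\|\sigma(n+t)\|_F\leq c^{-1}\sum_k\rho_k\psi_k(t)\one_{E_k},\qquad0\leq t\leq1.
\end{equation}
By \eqref{eq.cap}, $\sum_{j<k}U_j\leq n_{k-1}$ for all $k\geq1$.

In case (i), a trial whose last phase is $j$ has $\theta_n\leq\alpha_j$. So a window with $\theta_n>\alpha_k$ must enter some phase $j<k$, and $N_\theta(\alpha_k)\leq\sum_{j<k}U_j\leq n_{k-1}$. Consequently
\[
\theta_n^*\leq\alpha_k\leq a_{n_k}\leq a_n,\qquad n_{k-1}\leq n\leq n_k.
\]
In case (ii), $\|\sigma\|_F\leq\alpha_j$ during phase $j$, and each phase has length at most $1$. Thus $\mu(\alpha_k)\leq\sum_{j<k}U_j\leq n_{k-1}$, and $\sigma^*(t)\leq\alpha_k\leq f(t)$ for $n_{k-1}\leq t\leq n_k$.\qed

\section{Proof of Theorem~\ref{thm.state}}\label{sec.proofstate}

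\subsection{A trial governed by the current state}
We replace the selection procedure by a rising barrier, below which the noise is switched off. Take a design with $l\geq1$ and
\begin{equation}\label{eq.rhorange}
\exp(-4^k)\leq\rho_k\leq2^{-k},\qquad l\leq k\leq m.
\end{equation}
Put $b_k=2^k\rho_k$, $z_m=0$ and $z_{k-1}=z_k+b_k$. Then $\exp(-4^k)\leq b_k\leq1$ and $z_{l-1}=\Gamma$. Let $\delta=\frac12\exp(-7\cdot4^m)$, and let $\chi:\RR\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\begin{equation}\label{def.g}
g(t,z)=\rho_m\psi_m(t)+\sum_{k=l}^{m-1}\rho_k\psi_k(t)\,\chi\Big(\frac{z-z_k}{\delta}\Big),
\end{equation}
and let $Z$ solve
\begin{equation}\label{eq.Z}
dZ(t)=g(t,Z(t))\,dW(t),\qquad0\leq t\leq1,
\end{equation}
for a standard Brownian motion $W$. In this section we use the events
\[
E_m=\Omega,\qquad E_k=\{Z(s_k)>z_k\}\quad(l-1\leq k<m),\qquad G=E_{l-1}.
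\]
Let $l\leq k<m$. By pathwise uniqueness, $Z$ remains constant for the rest of phase $k$ once it is at or below $z_k$. So, outside $E_k$, we have $g(t,Z(t))=0$ throughout phase $k$, and $E_{k-1}\subseteq E_k$. On $E_k$, the process $Z-z_k$ is a non--negative martingale during that phase.

\begin{lemma}\label{lem.markov}
If $Z(0)=0$, then $\PP[E_k]\leq\exp(33\cdot4^k)\,\PP[G]$ for $l\leq k\leq m$.
\end{lemma}

\begin{proof}
Put $y_m=1$ and $y_k=\min\{(Z(s_k)-z_k)^+,1\}$ for $k<m$. Write $\PP_k$ for conditional probability given the path up to time $s_k$. We claim that, for $l\leq k\leq m$,
\begin{gather}
\PP_k[E_{k-1}]\leq y_k/b_k,\label{eq.up}\\
\PP_k[y_{k-1}\geq b_k]\geq y_k\exp(-4\cdot4^k)\quad\text{on }\{y_k\geq2\delta\}.\label{eq.low}
\end{gather}
The bound \eqref{eq.up} is trivial if $y_k$ is $0$ or $1$. Otherwise it is Markov's inequality for the martingale $Z-z_k$.

To prove \eqref{eq.low} for $k<m$, put $v=Z(s_k)-z_k-\delta\geq y_k/2$. As long as $Z$ stays above $z_k+\delta$, it obeys $dZ=\rho_k\psi_k\,dW$. Consider the event that it does so throughout phase $k$ and finishes above $z_k+\delta+2b_k$. On this event $y_{k-1}\geq b_k$. By the reflection principle, with $\zeta$ standard normal, its conditional probability is
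\[
\PP\big[|\rho_k\zeta-2b_k|<v\big]\geq\PP\big[|\zeta-2^{k+1}|<y_k/2\big]\geq y_k\,\varphi(2^{k+1}+1),
\]
where $v$ and $y_k$ are held fixed. For $k=m$, the probability in \eqref{eq.low} equals $1-\Phi(2^{m+1})\geq\varphi(2^{m+1}+1)$. Since $\varphi(2^{k+1}+1)\geq\exp(-4\cdot4^k)$ for $k\geq1$, \eqref{eq.low} follows.

We have $b_k\geq\exp(-4^k)\geq2\delta$, and $G$ occurs if $y_{l-1}>0$. Induction on $k$ using \eqref{eq.low} therefore gives
\[
\PP_k[G]\geq y_k\exp\Big(-5\sum_{j=l}^k4^j\Big)\geq y_k\exp(-7\cdot4^k)\quad\text{on }\{y_k\geq2\delta\}.
\]
Taking $k=m$ proves the lemma for $E_m$, and shows that $\PP[G]\geq2\delta$. For every $k$ it follows that
\[
\EE[y_k]\leq2\delta+\exp(7\cdot4^k)\,\PP[G]\leq2\exp(7\cdot4^k)\,\PP[G].
\]
By \eqref{eq.up}, $\PP[E_{k-1}]\leq2\exp(8\cdot4^k)\,\PP[G]\leq\exp(33\cdot4^{k-1})\,\PP[G]$.
\end{proof}

\subsection{Proof of parts (A) and (B)}
Use the designs of Section~\ref{sec.stages}. The extra hypothesis on $a$ or $f$ gives $\bar\alpha_k\geq4^{-k}/36$ for large $k$. In case (i) we have $\rho_k\geq c2^{-k-2}\bar\alpha_k$, and in case (ii) we have $\rho_k=c2^k\alpha_k^2/(2R_i)$ with $R_i\leq2k$. Hence \eqref{eq.rhorange} holds after finitely many blocks are discarded.

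To run a trial in the window $[n,n+1]$, we now set
\begin{equation}\label{eq.embed}
\Sigma(n+t,x)=g\big(t,\langle\mathbf e_1,e^{-At}x\rangle\big)\,e^{At}\Pi,\qquad0\leq t\leq1,
\end{equation}
with $g$ given by \eqref{def.g}. Then $Z(t)=\langle\mathbf e_1,e^{-At}X(n+t)\rangle$ solves \eqref{eq.Z} with $W(t)=B_1(n+t)-B_1(n)$, and the other coordinates of $e^{-At}X(n+t)$ are constant. Also $c|g|\leq\|\Sigma\|_F\leq c^{-1}|g|$, so \eqref{eq.sigbound} holds. On $G$ we have $\|X(n+1)\|\geq c\Gamma$.

Stage $i$ consists of $\nu_i=\lceil i/\PP[G]\rceil$ trials of the $i$--th design, with $\PP[G]$ computed for $Z(0)=0$. Before each of them we insert $\ell_i$ windows on which $\Sigma=0$. Whatever the integers $\ell_i$ may be, $\Sigma$ is a smooth coefficient, and $\sup_x\|\Sigma(t,x)\|_F\to0$ by \eqref{eq.designs}. Moreover $\Sigma$ has a bound independent of the $\ell_i$. By It\^o's isometry, $\sup_t\EE\|X(t)\|\leq C$ for a constant $C$ which is also independent of the $\ell_i$. With $m=\max I_i$, choose $\ell_i$ so large that
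\[
C\|e^{A\ell_i}\|\leq2^{-i}\rho_m/\nu_i.
\]
Then $\EE|Z(0)|\leq2^{-i}\rho_m/\nu_i$ in every trial of stage $i$.

Call the list of indicators of the $E_k$ and $G$ the \emph{outcome} of a trial. It depends on $Z(0)$ only through $Z(s_{m-1})$, whose conditional law given $\cF_n$ is normal with mean $Z(0)$ and variance $\rho_m^2$. Thus the conditional law of the outcome is within $|Z(0)|/\rho_m$, in total variation, of its law for $Z(0)=0$. Replacing the trials one at a time, we see that the joint law of the outcomes in stage $i$ is within $2^{-i}$ of that of $\nu_i$ independent trials started at zero.

Those independent trials satisfy \eqref{eq.ratio}, by Lemma~\ref{lem.markov}. Hence \eqref{eq.bad} holds with $2^{-i}$ added to its right side, and a.s.\ all but finitely many stages are good. In particular $X$ is a.s.\ unbounded. Also, a.s., \eqref{eq.cap} holds for all large $k$, and so $\sum_{j<k}U_j\leq n_{k-1}$ for all large $k$. Step 3 of Section~\ref{sec.stages} now gives the required bounds on $\theta_n^*$ and $\sigma^*(t)$ for large $n$ and $t$.\qed

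\subsection{Proof of part (C)}
Let $\psi$ be a $C^\infty$ function supported in $(0,1)$ with $\int\psi^2=1$. Let $\chi_0:\RR\to[0,1]$ be $C^\infty$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $i\geq1$, the event
\begin{equation}\label{eq.tube}
\sup_{0\leq t\leq1}\Big|\,i\int_0^t\psi(s)\,dW(s)\Big|<\frac1{4i}
\end{equation}
has probability $\pi_i>0$. Stage $i$ now consists of $\lceil i/\pi_i\rceil$ windows in which $\Sigma$ is given by \eqref{eq.embed} with
\[
g(t,z)=i\psi(t)\chi_0(iz).
\]
Each is preceded by $\ell_i$ windows on which $\Sigma=0$.

In a window where the noise acts, $Z$ is either constant or confined to $[-1/i,1/i]$. Hence
\[
X(n+t)=e^{At}\big(X(n)+v(t)\mathbf e_1\big),\qquad|v(t)|\leq2/i.
\]
Iterating as in Lemma~\ref{lem.reduce}, we find that a.s.\ $X(t)\to0$ and $\sup_t\|X(t)\|\leq C$, where $C$ is deterministic and independent of the $\ell_i$.

Choose $\ell_i$ with $C\|e^{A\ell_i}\|\leq1/(4i)$, so that $|Z(0)|\leq1/(4i)$ in these windows. If \eqref{eq.tube} occurs in one of them, then $\chi_0(iZ)=1$ throughout it, and $\theta_n\geq ci$. The events \eqref{eq.tube} in different windows are independent, so the probability that none occurs in stage $i$ is at most $e^{-i}$. The Borel--Cantelli lemma gives $\limsup_n\theta_n=\infty$ a.s.\qed

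\begin{thebibliography}{99}
\bibitem{Fre} D. Freedman, Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by--product, \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
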